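\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\D}{\mathcal D}
\newcommand{\op}{\mathrm{op}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An Elementary Proof of Song's RIP Bound\\ for Gaussian Partial Circulant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Song's restricted isometry theorem.
It states that any $m$ prescribed rows of an $N\times N$ Gaussian circulant
matrix, once normalized, preserve the squared norms of all $K$-sparse vectors
to relative error $\delta$, except with probability $\eta$, as soon as
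\[
    m\geq C\delta^{-2}K
    \max\{\log^2(eK)\log(2N)\log(em),\log(2/\eta)\}.
\]
The original proof relies on the Krahmer--Mendelson--Rauhut theorem on chaos
processes and on the noncommutative Khintchine inequality. We need neither.
Two applications of Jensen's inequality reduce the problem to scalar tail
bounds, and a union bound over a finite sequence of nets finishes the argument.
The only result we quote is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

A matrix has the restricted isometry property (RIP) of Cand\`es and
Tao~\cite{ct05} if it acts almost isometrically on sparse vectors. With
independent Gaussian entries and constant distortion, $O(K\log(eN/K))$ rows
are enough for all $K$-sparse vectors in $\mathbb R^N$. This fact has a
well-known elementary proof~\cite{bddw08}: prove a tail bound for one vector,
take a union bound over a net, and absorb the approximation error.

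For a partial circulant matrix, all rows are shifts of one random vector, and
the known proofs are much heavier. Rauhut--Romberg--Tropp~\cite{rrt12} proved
RIP for a prescribed row set with about $K^{3/2}$ rows, up to logarithms.
Krahmer--Mendelson--Rauhut~\cite{kmr14} (KMR) developed a generic-chaining
theorem for suprema of chaos processes and deduced that
$m\gtrsim\delta^{-2}K\log^2(eK)\log^2(2N)$ rows suffice. Song~\cite{son26}
then lowered one factor $\log(2N)$ to $\log(em)$. He applied the KMR theorem
with a better entropy bound, derived from the noncommutative Khintchine
inequality.

We prove Song's theorem, with the same dependence on every parameter, by an
argument close to the one for independent entries.

The main point is to let the threshold in the tail bound be random. For a
Gaussian partial circulant matrix $A$, the error
$\langle Aw,Ay\rangle-\langle w,y\rangle$ has only a subexponential tail,
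which is too weak for the union bound we need. After division by
$1+\|y\|_2^2+\|Ay\|_2^2$, however, it is subgaussian, and this takes a few
lines to prove. The divisor is controlled by the very distortion that we are
estimating, so it can be absorbed at the end. The second point is that a
circulant matrix has a constant diagonal. Its trace over $m$ coordinates is
therefore $m$ times its average eigenvalue, which accounts for the factor
$\log(em)$ without any matrix concentration.

\subsection{Our results}

\begin{definition}[Restricted isometry constant]
The order-$K$ restricted isometry constant $\delta_K(A)$ of
$A\in\mathbb R^{m\times N}$ is the largest value of $|\|Ax\|_2^2-1|$ over unit
vectors $x\in\mathbb R^N$ with at most $K$ nonzero coordinates.
\end{definition}

\begin{definition}[Partial circulant matrix]
Index the coordinates of $\mathbb R^N$ by $\mathbb Z_N$. For
$z\in\mathbb R^N$, put $C_z:=(z_{r-j})_{r,j\in\mathbb Z_N}$, so that $C_zx$ is
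the circular convolution $z*x$. Given an $m$-element set
$\Omega\subset\mathbb Z_N$, let $R_\Omega$ be the $m\times N$ matrix that keeps
the coordinates in $\Omega$, and set
\[
    A_\Omega(z):=\frac1{\sqrt m}R_\Omega C_z .
\]
\end{definition}

\begin{theorem}[Gaussian partial circulant RIP, Song~\cite{son26}]
\label{thm:main}
Fix integers $1\leq K\leq m\leq N$, an $m$-element set
$\Omega\subset\mathbb Z_N$, and $\delta,\eta\in(0,1)$. Suppose that
\begin{equation}
\label{eq:sample}
    m\geq C\delta^{-2}K
    \max\{\log^2(eK)\log(2N)\log(em),\log(2/\eta)\},
\end{equation}
where $C=10^7$. If $g\sim\mathcal N(0,I_N)$, then
$\delta_K(A_\Omega(g))\leq\delta$ with probability at least $1-\eta$.
\end{theorem}

Our contribution is the proof. We have not tried to optimize $C$.

\paragraph{Comparison with Song and KMR.}
Song bounds Talagrand's $\gamma_2$ functional by a Dudley integral of two
different entropy estimates, and then invokes~\cite[Theorem~3.1]{kmr14}. That
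theorem is in turn proved by decoupling, generic chaining in $L_p$, and a
comparison of weak and strong moments. Dirksen~\cite[Theorem~6.5]{dir15}
sharpened it and simplified its proof, still through generic chaining. Those
theorems cover general families of matrices and subgaussian vectors. For
Theorem~\ref{thm:main}, it turns out that an inequality for a single pair of
vectors can take their place, so that no moment of a supremum is ever
estimated. One of the two entropy estimates also becomes unnecessary, and the
other becomes a scalar computation. Table~\ref{tab:comparison} lists the
changes.

\paragraph{Earlier techniques.}
Like Song and KMR, we construct nets by Maurey's empirical
method~\cite{pis81}, which Rudelson and Vershynin~\cite{rv08} brought to RIP.
The use of a moment of order $\log(em)$ is taken from~\cite{son26}. Our
recursion over the nets is an elementary form of chaining. Its bilinear
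splitting, and the idea of conditioning on one factor, are those
of~\cite[Lemma~3.2]{kmr14}. Replacing independent Gaussian vectors $g,g'$ by
$g\pm g'$ is a classical decoupling device; see~\cite{ag93} for Gaussian
decoupling. Exponential inequalities with a random variance term are the
starting point of the theory of self-normalized processes~\cite{dkl04}.
Bounding the distortion in terms of itself is familiar
from~\cite{bddw08,rv08,kmr14}.

\paragraph{Random row sets and Fourier ensembles.}
Smaller row counts are known when the rows are chosen at random. At constant
distortion, Huang--Pang--Xu~\cite{hpx19} obtain $O(K\log^2(eK)\log N)$ rows for
circulant matrices with a bounded generator. For subsampled Fourier matrices,
the bounds of Bourgain~\cite{bou14} and Haviv--Regev~\cite{hr17} were recently
improved to $O(K\log(2K)\log(2eN/K))$ by
Burstein--Iosevich--Krause~\cite{bik26}. These results do not apply to a
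prescribed $\Omega$. We do share one idea with~\cite{bou14,hr17}: an empirical
approximation need only be accurate on average over the frequencies, and not at
each of them.

\section{A self-normalized union bound for Gaussian partial circulant matrices}

\paragraph{Notation.}
Logarithms are natural unless a base is shown. We write $\|\cdot\|_{\op}$ for
the operator norm, $e_j$ for the coordinate vectors, and $\D$ for the set of
$x\in\mathbb R^N$ with $\|x\|_2\leq1$ and at most $K$ nonzero coordinates. The
Fourier basis diagonalizes $C_x$, with eigenvalues
$\widehat x(\xi):=\sum_jx_je^{-2\pi ij\xi/N}$ for $\xi\in\mathbb Z_N$. We
abbreviate
\[
    A:=A_\Omega(g),\qquad
    V_x:=\frac1{\sqrt m}R_\Omega C_x,\qquad
    \|x\|_X:=\|V_x\|_{\op},\qquad
    \Delta:=\sqrt{K/m}.
\]
Hoeffding's inequality~\cite{hoe63} is used in the following form: if $Y$ is
the average of $L$ independent random variables with values in $[-a,a]$, then
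$\Pr[|Y-\E Y|>s]\leq2e^{-Ls^2/(2a^2)}$ for all $s>0$.

\begin{table}[ht]
\centering
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.36\textwidth}p{0.35\textwidth}}
\hline
\textbf{Task} & \textbf{Song's proof} & \textbf{Present proof}\\
\hline
Tail bound
& KMR theorem on chaos processes
& Jensen's inequality for one pair\\
Factor $\log(em)$
& Symmetrization, two square functions, noncommutative Khintchine
& Constant diagonal and Hoeffding's inequality\\
Sum over scales
& $\gamma_2$ functional and Dudley's integral
& Union bound and one recursion\\
Fine scales
& A second, volumetric entropy bound
& Absorbed, with no further net\\
\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convolution is commutative, so $Ax=V_xg$. For all $x,y\in\mathbb R^N$,
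\begin{equation}
\label{eq:basic}
    \E\langle V_xg,V_yg\rangle=\langle x,y\rangle,
    \qquad
    \|x\|_2\leq\sqrt m\,\|x\|_X\leq\|x\|_1 .
\end{equation}
The identity and the lower bound hold because row $r$ of $C_x$ is the
rearrangement $(x_{r-j})_j$ of $x$. The upper bound holds because
$C_x=\sum_jx_jC_{e_j}$ and each $C_{e_j}$ is a permutation matrix. For
$x\in\D$ we have $\|x\|_1\leq\sqrt K$, and hence $\|x\|_X\leq\Delta$. Define
\[
    Q(x,y):=\langle Ax,Ay\rangle-\langle x,y\rangle,
    \qquad
    \rho:=\max_{x,y\in\D}|Q(x,y)|<\infty .
\]
Since $\delta_K(A)\leq\rho$, it is enough to bound the random variable $\rho$.

\medskip
\noindent\emph{Step 1: one pair of vectors.}
Fix $\sigma,h>0$, $y\in\D$, and $w\in\mathbb R^N$ with $\|w\|_X\leq\sigma$. We
claim that
\begin{equation}
\label{eq:pair}
    \Pr\big[\,|Q(w,y)|>\sigma\sqrt h\,(3+\rho)\,\big]\leq2e^{-h}.
\end{equation}
Let $g'$ be an independent copy of $g$. For $\lambda\in\mathbb R$, put
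\[
    F:=\lambda\langle V_w(g-g'),V_y(g+g')\rangle
       -\lambda^2\sigma^2\|V_y(g+g')\|_2^2 .
\]
The vectors $g-g'$ and $g+g'$ are independent, each with law
$\mathcal N(0,2I_N)$. Given $g+g'$, the first term of $F$ is thus a centered
Gaussian variable of variance at most $2\lambda^2\sigma^2\|V_y(g+g')\|_2^2$.
Hence $\E e^F\leq1$, and Jensen's inequality gives
$\E_g\exp(\E_{g'}F)\leq1$. When we average $F$ over $g'$, the cross terms
vanish, and Eq.~\eqref{eq:basic} leaves
\[
    \E_{g'}F=\lambda Q(w,y)-\lambda^2\sigma^2(\|Ay\|_2^2+\|y\|_2^2)
    \geq\lambda Q(w,y)-\lambda^2\sigma^2(2+\rho).
\]
By Markov's inequality, the right side exceeds $h$ with probability at most
$e^{-h}$. The two choices $\lambda=\pm\sqrt h/\sigma$ give
Eq.~\eqref{eq:pair}.

\medskip
\noindent\emph{Step 2: nets.}
Let $q:=\lceil\log(em)\rceil$ and $H:=64q\log(2N)$, and note that $4m\leq4^q$.
We construct deterministic sets $\{0\}=T_0\subset T_1\subset\cdots\subset\D$
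and maps $\pi_k:\D\to T_k$ such that
\begin{equation}
\label{eq:nets}
    |T_k|\leq\exp(4^kH),
    \qquad
    \|x-\pi_kx\|_X\leq2^{-k}\Delta\quad\text{for all }x\in\D .
\end{equation}

For $w\in\mathbb R^N$, the matrix $M:=C_wC_w^\top$ is a positive semidefinite
circulant with eigenvalues $|\widehat w(\xi)|^2$. Choose a unit vector $v$
supported on $\Omega$ with $\langle v,Mv\rangle=\|R_\Omega C_w\|_{\op}^2$. Then
\begin{equation}
\label{eq:trace}
    \|R_\Omega C_w\|_{\op}^{2q}
    =\langle v,Mv\rangle^q
    \leq\langle v,M^qv\rangle
    \leq\tr(R_\Omega M^qR_\Omega^\top)
    =\frac mN\sum_{\xi\in\mathbb Z_N}|\widehat w(\xi)|^{2q}.
\end{equation}
The first inequality is Jensen's, applied in an eigenbasis of $M$. The second
bounds the top eigenvalue of a positive semidefinite matrix by its trace. The
last equality holds because the circulant $M^q$ has a constant diagonal.

Now fix $k\geq1$ and $x\in\D$, and let $L:=64q\cdot4^k$. Since
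$\|x\|_1\leq\sqrt K$, there is a probability distribution on the $2N$ points
$\pm\sqrt Ke_j$ with mean $x$. Let $z$ be the average of $L$ independent
samples from it, and put $w:=z-x$. Every Fourier coefficient of a sample has
modulus $\sqrt K$. Hoeffding's inequality for the real and imaginary parts
therefore gives $\Pr[|\widehat w(\xi)|^2>t]\leq4e^{-Lt/(4K)}$. Integrating
against $qt^{q-1}\,\mathrm dt$ yields
$\E|\widehat w(\xi)|^{2q}\leq4\,q!\,(4K/L)^q$. By Eq.~\eqref{eq:trace},
\[
    \E\|R_\Omega C_w\|_{\op}^{2q}
    \leq4m\,(4qK/L)^q
    \leq(16qK/L)^q
    =(2^{-k-1}\sqrt K)^{2q}.
\]
So each $x\in\D$ is within $\|\cdot\|_X$-distance $2^{-k-1}\Delta$ of one of
the at most $(2N)^L=\exp(4^kH)$ possible averages. A subset of $\D$ whose
pairwise distances exceed $2^{-k}\Delta$ thus has at most $\exp(4^kH)$ points.
Starting from $T_0=\{0\}$, let $T_k$ be a maximal such subset containing
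$T_{k-1}$, and let $\pi_kx$ be a point of $T_k$ nearest to $x$. Maximality
gives Eq.~\eqref{eq:nets} for $k\geq1$, and the case $k=0$ is the bound
$\|x\|_X\leq\Delta$.

\medskip
\noindent\emph{Step 3: the union bound.}
Set $n:=\lceil\log_2(8\sqrt K)\rceil$ and $h_k:=3\cdot4^kH+\log(2/\eta)$. By
Eqs.~\eqref{eq:pair} and~\eqref{eq:nets}, the inequalities
\begin{equation}
\label{eq:event}
    |Q(x-\pi_{k-1}x,y)|\leq2^{1-k}\Delta\sqrt{h_k}\,(3+\rho)
    \qquad(1\leq k\leq n,\ \ x,y\in T_k)
\end{equation}
all hold outside an event of probability at most
\[
    \sum_{k=1}^n2|T_k|^2e^{-h_k}\leq\eta\sum_{k\geq1}\exp(-4^kH)\leq\eta .
\]
From now on, fix a vector $g$ for which Eq.~\eqref{eq:event} holds. As $Q$ is
symmetric and bilinear,
\begin{equation}
\label{eq:split}
    Q(x,y)=Q(x',y')+Q(x-x',y)+Q(y-y',x')
\end{equation}
for any four vectors. Let $\rho_k:=\max_{x,y\in T_k}|Q(x,y)|$, so that
$\rho_0=0$. For $x,y\in T_k$, take $x'=\pi_{k-1}x$ and $y'=\pi_{k-1}y$. Since
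$T_{k-1}\subset T_k$, Eq.~\eqref{eq:event} bounds the last two terms of
Eq.~\eqref{eq:split}, and so
\[
    \rho_k\leq\rho_{k-1}+4\cdot2^{-k}\Delta\sqrt{h_k}\,(3+\rho).
\]
Summing over $1\leq k\leq n$ gives
\begin{equation}
\label{eq:onnet}
    \rho_n
    \leq4\Delta\big(n\sqrt{3H}+\sqrt{\log(2/\eta)}\big)(3+\rho)
    \leq\frac{324\,\delta}{\sqrt C}(3+\rho)
    \leq\frac\delta8(3+\rho).
\end{equation}
The middle inequality uses $n\leq4\log(eK)$, $3H\leq400\log(em)\log(2N)$, and
Eq.~\eqref{eq:sample}.

\medskip
\noindent\emph{Step 4: absorption.}
Let $x\in\D$. The vector $x-\pi_nx$ has at most $2K$ nonzero coordinates, and
Eqs.~\eqref{eq:basic} and~\eqref{eq:nets} give
$\|x-\pi_nx\|_2\leq2^{-n}\sqrt K\leq1/8$. It is therefore a sum of two vectors
in $\frac18\D$, so $|Q(x-\pi_nx,y)|\leq\rho/4$ for every $y\in\D$. Apply
Eq.~\eqref{eq:split} to $x,y\in\D$ with $x'=\pi_nx$ and $y'=\pi_ny$. This gives
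$\rho\leq\rho_n+\rho/2$. Together with Eq.~\eqref{eq:onnet} and $\delta<1$, we
obtain
\[
    \rho\leq2\rho_n\leq\frac\delta4(3+\rho)\leq\frac{3\delta}4+\frac\rho4 .
\]
Hence $\delta_K(A)\leq\rho\leq\delta$.
\end{proof}

\end{document}
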